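# How Many Agents Can Learn Their Own Truth? Sensor Resolution in Multitask Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—When all agents share one true hypothesis, sensors that separate only two classes of hypotheses let a network learn the truth, whatever it is. When $C\ge2$ truths coexist, existing guarantees impose conditions on the unknown truths themselves. We ask what fraction of the agents can be guaranteed to find their own truth, for every placement of $C$ truths, if each sensor separates $q$ classes out of a large set of hypotheses. We determine this fraction within an absolute constant factor for all $q$ and $C$. It has order $2^{-C}$ for binary sensors. When $q$ is a power of $C$, it climbs through the plateaus $\ldots,1/4,1/3,1/2$. It then follows the curve $\frac12(1+e^{-(C^2-1)/q})$. The upper bounds hold for all sensors and all centralized rules. The lower bounds are attained by distributed multivariate belief formation with a randomized decision step.**

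***Index Terms*—social learning, multitask decision-making, identifiability, parent-identifying codes, correlation inequalities.**

## I. Introduction and Motivation

In social learning, agents compensate for poor sensors by exchanging beliefs over a graph [1]–[3]. With a single true hypothesis, this compensation is complete. Given $H$ hypotheses, it suffices to deploy $\lceil\log_2H\rceil$ agents, each sensitive to one bit of the hypothesis. The sensors are fixed in advance, and every agent learns the truth, whichever it is.

In multitask decision-making (MDM), different agents have different true hypotheses. The work [4] treats truths that are aligned with graph communities, while [5] lets agents discount neighbors that appear to have another truth. Khammassi, Matta, and Sayed [6] have each agent form a belief about the states of all agents, knowing that exactly $C$ hypotheses are active. They prove truth learning if each cluster has a locally identifiable representative and every other agent can separate its truth from the other active hypotheses.

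These conditions depend on which hypotheses are active and where, and this is unknown when the sensors are deployed. We therefore ask: *if each sensor separates only $q$ classes of hypotheses, what fraction $V(q,C)$ of the agents can be guaranteed to decide correctly, for every global truth?* Limited classifiers were studied for a common truth in [7], but we know of no treatment of this question.

The closest mathematical work concerns traitor tracing [8], [9]. If hypotheses are viewed as codewords and agents as coordinates, the network observes a descendant of $C$ parent codewords. Positive-rate codes that always identify *one* parent exist if and only if $q>C$ [10]. For nearest-neighbor identification and $C\ge3$, the condition was recently shown to be $q\ge C^2-\lfloor C/2\rfloor$ [11]. MDM instead requires attributing *each coordinate* to its parent. The minimum-distance argument of [8] adapts to give $V\ge1-C^2/q$. This bound is void for $q\le C^2$ and comes with no converse.

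Writing $\Lambda=-\log\big(1-(1-1/q)^C\big)$, with natural logarithms throughout, we prove the following.

| Range | Guaranteed fraction $V(q,C)$ | Result |
|---|---|---|
| all $q,C\ge2$ | $\Theta(\min\{1,\Lambda/\log q\})$ | Theorem 1 |
| $C^{1+1/j}\ll q\ll C^{1+1/(j-1)}$ | $1/j+o(1)$ | Theorem 2 |
| $q\gg C^{3/2}$ | $\frac12(1+e^{-(C^2-1)/q})+O(C^3/q^2)$ | Theorem 3 |

The main tool, Lemma 2, is a fractional version of the van den Berg–Kesten (BK) inequality for the events that a random set meets given sets.

## II. Problem Formulation

We use the model of [6], with $K$ agents, a set $\Theta$ of $H$ hypotheses, and $2\le C<\min\{H,K\}$. The global truth $s^\star=(s^\star_{(1)},\ldots,s^\star_{(K)})$ belongs to the set $\mathcal S_C(\Theta)$ of vectors in $\Theta^K$ with exactly $C$ distinct entries. At time $i$, agent $k$ observes $\boldsymbol x_{k,i}\sim L_k(\cdot|s^\star_{(k)})$.

An agent has *resolution* at most $q$ if its likelihood family contains at most $q$ distinct distributions. We describe its sensor by a labeling $\sigma_k:\Theta\to[q]=\{1,\ldots,q\}$, under which two hypotheses share a label exactly when their likelihoods coincide. The *signature* of $s$ is $(\sigma_k(s_{(k)}))_{k\le K}$. Let $\mathcal E(s)\subseteq\mathcal S_C(\Theta)$ collect the global hypotheses with that signature. They all generate the same data distribution.

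A decision rule produces guesses $\hat s_{k,i}$ from the data up to time $i$, and may be centralized and randomized. Its *accuracy* is
$$\min_{s^\star\in\mathcal S_C(\Theta)}\ \liminf_{i\to\infty}\ \frac1K\sum_{k=1}^K\mathbb P_{s^\star}\big(\hat s_{k,i}=s^\star_{(k)}\big).\tag{1}$$
Let $V_{H,K}$ be the supremum of (1) over all rules and all sensors of resolution at most $q$. We study
$$V=V(q,C)\triangleq\limsup_{H,K\to\infty}V_{H,K}.$$

Accuracy one requires $q\ge H$. Indeed, suppose agent $k$ confuses $\theta$ and $\theta'$. Give the other agents exactly $C$ truths that include both. Then assigning $\theta$ or $\theta'$ to agent $k$ yields the same signature. Note also that an isolated agent cannot guarantee a success probability above $q/H$, so any positive value of $V$ is due to cooperation.

Our lower bounds use the recursion of [6], with a left-stochastic combination matrix $A=[a_{\ell k}]$:
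$$\boldsymbol\psi_{k,i}(s)\propto L_k(\boldsymbol x_{k,i}|s_{(k)})\,\boldsymbol\mu_{k,i-1}(s),\qquad\boldsymbol\mu_{k,i}(s)\propto\prod_{\ell\in\mathcal N_k}[\boldsymbol\psi_{\ell,i}(s)]^{a_{\ell k}}.\tag{2}$$
We add a decision step. For each nonempty $\mathcal E\subseteq\mathcal S_C(\Theta)$, fix distributions $r_1,\ldots,r_K$ on $\Theta$ that attain
$$v(\mathcal E)=\max_{r_1,\ldots,r_K}\ \min_{s\in\mathcal E}\ \frac1K\sum_kr_k(s_{(k)}).\tag{3}$$
At time $i$, agent $k$ draws its guess from the $r_k$ associated with the set $\{s:\boldsymbol\mu_{k,i}(s)\ge1/i\}$, guessing arbitrarily if that set is empty. This step needs no knowledge of the other agents' sensors. Like (2), it operates on an exponentially large set.

## III. Main Results

**Assumption 1 (Network).** *The matrix $A$ is primitive, with Perron vector $\pi$.* ■

**Assumption 2 (Data).** *Observations are independent across agents and time. The Kullback–Leibler (KL) divergences $D_k(\theta,\theta')$ between the likelihoods of each agent are finite.* ■

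**Assumption 3 (Initialization).** *All initial beliefs are positive.* ■

Under these assumptions it is known [2], [3], [6, Eq. (11)] that, almost surely,
$$\lim_{i\to\infty}\frac1i\log\frac{\boldsymbol\mu_{k,i}(s^\star)}{\boldsymbol\mu_{k,i}(s)}=\sum_\ell\pi_\ell D_\ell(s^\star_{(\ell)},s_{(\ell)}).\tag{4}$$

### A. What random sensors attain

Let $\nu$ be a distribution on the $C$-subsets of a finite set $\Omega$. A set $W\subseteq\Omega$ is a *transversal* if it meets every set in the support of $\nu$. A *selection in $W$* is a random pair $(T,U)$ with $T\sim\nu$ and $U\in T\cap W$. The *load* of a transversal is
$$\mathrm{ld}_\nu(W)=\min_{\text{selections in }W}\ \max_u\ \mathbb P(U=u).$$
For other sets we put $\mathrm{ld}_\nu(W)=1$. The load is nonincreasing in $W$. For a labeling $\sigma:\Omega\to[q]$, define
$$F_\nu(\sigma)=\min_{y\in[q]}\mathrm{ld}_\nu(\sigma^{-1}(y)),\qquad V_0=\inf_\nu\mathbb E\,F_\nu(\sigma).$$
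In the expectation, $\sigma$ is uniformly random. The infimum runs over all $\Omega$ and all $\nu$ whose support sets intersect pairwise.

**Lemma 1 (Attainability).** *For each $\eta>0$ there is $\kappa=\kappa(q,C,\eta)$ with the following property. Let $K\ge\kappa\log H$, and draw the labelings $\sigma_k$ independently and uniformly. Under Assumptions 1–3, with probability at least $1-2/H$, rule (2)–(3) has accuracy at least $V_0-\eta$. In particular, $V\ge V_0$.* ■

*Proof:* By (4), beliefs outside $\mathcal E(s^\star)$ vanish exponentially. For $s\in\mathcal E(s^\star)$, the vector of the agents' log-belief ratios is simply multiplied by $A^\top$ at each step, so it stays bounded. Hence $\{s:\boldsymbol\mu_{k,i}(s)\ge1/i\}=\mathcal E(s^\star)$ eventually, almost surely. It suffices to bound $v(\mathcal E)$ for every signature class $\mathcal E$.

Set $N=\lceil4/\eta^2\rceil$ and consider two properties of the sensors:

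1. For any two disjoint $C$-subsets of $\Theta$, some $\sigma_k$ equals $1$ on the first and $2$ on the second.
2. For the empirical distribution $\nu$ of any list of $N$ $C$-subsets, $\frac1K\sum_kF_\nu(\sigma_k)\ge\mathbb EF_\nu-\eta/2$.

By union bounds and Hoeffding's inequality, they fail with probabilities at most $H^{2C}e^{-Kq^{-2C}}$ and $H^{CN}e^{-K\eta^2/2}$. Both are at most $1/H$ for large $\kappa$. Assume both properties hold.

The minimax theorem gives a distribution $Q$ on $\mathcal E$, with marginals $Q_k$, such that $v(\mathcal E)=\frac1K\sum_k\|Q_k\|_\infty$. We sparsify $Q$ by sampling, as in [12]. The empirical marginals $\hat Q_k$ of $N$ independent samples satisfy $\mathbb E\|\hat Q_k-Q_k\|_2\le N^{-1/2}$. Thus some $s^1,\ldots,s^N\in\mathcal E$ give
$$\frac1K\sum_k\|\hat Q_k\|_\infty\le v(\mathcal E)+\eta/2.$$
Let $J$ be uniform on $[N]$, let $T$ be the set of entries of $s^J$, and let $\nu$ be the law of $T$. By property 1, its support sets intersect pairwise. The pair $(T,s^J_{(k)})$ is a selection in one label class of $\sigma_k$, so $\|\hat Q_k\|_\infty\ge F_\nu(\sigma_k)$. Property 2 now gives $v(\mathcal E)\ge V_0-\eta$. ■

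We next show that a random set rarely has a small load.

**Lemma 2 (Fractional BK inequality).** *Let $W$ contain each element of $\Omega$ independently with probability $p\in(0,1)$, and put $\beta=1-(1-p)^C$. For every $\nu$ and every real $m>1$,*
$$\mathbb P\big(\mathrm{ld}_\nu(W)\le1/m\big)\le\beta^{m/4}.\tag{5}$$
■

When $\nu$ is uniform on exactly $m$ sets, the event asks for distinct representatives. The BK inequality [13] (see also [14]) then gives $\beta^m$, with equality for disjoint sets. Finner's inequality [15] gives $\beta^m$ when $\nu(u\in T)\le1/m$ for every $u$. Lemma 2 needs neither restriction. Entropy arguments and decision trees have been used for related inequalities [16], [17]. The additional idea here is to reveal the least biased element first.

*Proof:* Let $E$ be the event in (5), assume $\mathbb P(E)>0$, and set $Q=\mathbb P(\cdot|E)$ and $\xi_u=\mathbb 1\{u\in W\}$. Let $d(a\|p)$ be the binary KL divergence, and put $g(a)=d(a\|p)/a$.

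We reveal the $\xi_u$ one at a time, writing $\mathcal F_t$ for the information after $t$ steps. For an unrevealed $u$, let $a_u(t)=Q(\xi_u=1|\mathcal F_t)$. Since $E$ is increasing, $a_u(t)\ge p$. Call $\max_{t'\le t}g(a_u(t'))$ the current *price* of $u$. At each step, reveal an element of smallest current price, breaking ties in a fixed order.

Let $\tau_u$ be the number of elements revealed before $u$. It is a stopping time. Put $a_u=a_u(\tau_u)$, and let $G_u$ be the price of $u$ at time $\tau_u$. Prices never decrease, so
$$\tau_u<\tau_v\ \Longrightarrow\ G_u\le G_v.\tag{6}$$
The chain rule for KL divergence and the identity $\mathbb E_Q[\xi_u|\mathcal F_{\tau_u}]=a_u$ give
$$\log\frac1{\mathbb P(E)}=\sum_u\mathbb E_Q\,d(a_u\|p)=\sum_u\mathbb E_Q[\xi_ug(a_u)].\tag{7}$$

*Step 1: the total price is small.* For $a\in[p,1]$, put $x=1-p/a$ and $z=x/(1-p)\in[0,1]$. Substitution gives
$$g(a)=\frac{(1-p)(1-z)\log(1-z)-(1-x)\log(1-x)}{p}=\sum_{j\ge2}\frac{(1-p)-(1-p)^j}{p\,j(j-1)}\,z^j.$$
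All coefficients are nonnegative. On $\mathcal F_{t\wedge\tau_u}$, the measure $Q(\cdot|\xi_u=1)$ has the positive density $a_u(t\wedge\tau_u)/a_u(0)$ with respect to $Q$. Therefore $1/a_u(t\wedge\tau_u)$ is a martingale under $Q(\cdot|\xi_u=1)$, and so is the corresponding process $z$. Apply Doob's $L^j$ maximal inequality term by term. Its constant is $(j/(j-1))^j\le4$, so
$$\mathbb E_Q[\xi_uG_u]\le4\,\mathbb E_Q[\xi_ug(a_u)].\tag{8}$$

*Step 2: the first hit of each set is expensive.* Fix $T$ in the support of $\nu$. Let $f(T)$ be the first revealed element of $T\cap W$, which exists under $Q$. For $u\in T$, let $I_u$ indicate that no element of $T\cap W$ was revealed before $u$.

Define a law $Q'$ by the same revealing procedure, but use success probability $p$ instead of $a_u$ whenever $u\in T$ and $I_u=1$. On histories impossible under $Q$, continue in a fixed order with probability $p$. The event $T\cap W\ne\emptyset$ has probability $\beta$ under $Q'$ and probability $1$ under $Q$. By data processing and the chain rule,
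$$\log\frac1\beta\le D(Q\|Q')=\sum_{u\in T}\mathbb E_Q[I_u\,d(a_u\|p)]=\mathbb E_Q\,g(a_{f(T)})\le\mathbb E_Q\,G_{f(T)}.\tag{9}$$

*Step 3: comparison.* For each $W\in E$, take a selection in which $U$ has a law $\gamma$ with $\gamma_u\le\xi_u/m$. By (6), $G_U\ge G_{f(T)}$. Hence
$$\sum_u\xi_uG_u\ge m\sum_u\gamma_uG_u\ge m\sum_T\nu(T)\,G_{f(T)}.$$
Taking expectations and using (7)–(9) gives $4\log(1/\mathbb P(E))\ge m\log(1/\beta)$. ■

### B. What no sensors can avoid

Let $T_1,\ldots,T_m$ be $C$-subsets of a finite set $\Omega$. A *confusion scheme* assigns to each probability vector $w$ on $[q]$ and each labeling $\sigma:\Omega\to[q]$ elements $u_j\in T_j$, $j\in[m]$, that all have the same label. Put
$$M(\sigma,w)=\frac1m\max_u\#\{j:u_j=u\}.$$
We write $\mathbb E_w$ and $\mathbb P_w$ when the labels are independent with law $w$.

**Lemma 3 (Converse).** *Every confusion scheme satisfies $V\le\sup_w\mathbb E_wM$.* ■

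*Proof:* Fix any sensors, and let $w^k$ be the vector of label frequencies of $\sigma_k$. Draw a uniformly random map $\iota:\Omega\to\Theta$. Then $\sigma_k\circ\iota$ has independent labels with law $w^k$.

Call $\iota$ *good* if it is injective and its image avoids all label classes of size less than $C$ of agents $1,\ldots,C$. This fails with probability at most $(|\Omega|^2+|\Omega|qC^2)/H$. So some good $\iota$ satisfies
$$\frac1K\sum_kM(\sigma_k\circ\iota,w^k)\le\sup_w\mathbb E_wM+o(1)\tag{10}$$
as $H\to\infty$, uniformly over the sensors.

Define $s^j_{(k)}=\iota\big(u_j(\sigma_k\circ\iota,w^k)\big)$. The vectors $s^1,\ldots,s^m$ share a signature, and each has at most $C$ distinct entries. We now make this number exactly $C$. The label classes that the signature specifies for agents $1,\ldots,C$ have size at least $C$, so they have distinct representatives. In each $s^j$, replace the first $C$ entries by these representatives, one at a time. The number of distinct entries changes by at most one per step and ends at $C$ or more. Stop when it equals $C$.

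We obtain $m$ global truths with the same data distribution. Averaged over them, any guess for an agent $k>C$ succeeds with probability at most $M(\sigma_k\circ\iota,w^k)$. Thus (1) is at most the right side of (10) plus $C/K$. ■

For independent labels, the indicators $\mathbb 1\{\sigma(u)=y\}$ are negatively associated [18]. Consequently, if each event $B_y$ is a decreasing function of $\sigma^{-1}(y)$, then
$$\mathbb P_w\Big(\bigcap_yB_y\Big)\le\prod_y\mathbb P_w(B_y).\tag{11}$$

**The sunflower scheme.** Let $T_1,\ldots,T_m$ consist of a common core of size $c\ge1$ and disjoint petals of size $n=C-c\ge1$. Order the labels so that $w_1\le\cdots\le w_q$, and call a label *full* if it occurs in every petal.

If some label is full, choose each $u_j$ in petal $j$ with that label. Otherwise, let $Y$ be the largest label on the core. Choose $u_j$ with label $Y$, in petal $j$ if possible and in the core if not. Then
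$$\mathbb E_wM\le\frac1m+\mathbb P_w(\text{no label is full, and petal 1 misses }Y).\tag{12}$$

Put $b_y=(1-w_y)^n$ and $\epsilon=(1-1/q)^n$. Label $y$ fails to be full with probability $\phi(w_y)=1-(1-b_y)^m\le mb_y$, where
$$\phi(x)=\int_x^1mn\,\big(1-(1-t)^n\big)^{m-1}(1-t)^{n-1}\,dt.$$
The integrand is log-concave, hence so is its tail integral $\phi$. By (11),
$$\mathbb P_w(\text{no label is full})\le\Pi\triangleq\prod_y\phi(w_y)\le\phi(1/q)^q\le e^{-q(1-\epsilon)^m}.\tag{13}$$
In particular,
$$V\le\frac1m+e^{-q(1-\epsilon)^m}.\tag{14}$$

For small $q$ we need a finer estimate. The label $Y$ is independent of the petals, so (11) and (12) give
$$\mathbb E_wM\le\frac1m+\sum_y\mathbb P_w(Y=y)\,b_y\prod_{y'\ne y}\phi(w_{y'}).\tag{15}$$
We have $\mathbb P_w(Y=y)\le(y/q)^c$. Also $b_y\le(1/m+b_y)\phi(w_y)$, because $(1-b)^m\le1/(1+mb)$. Therefore
$$\mathbb E_wM\le\frac2m+\sum_y(y/q)^c\,b_y\Pi.\tag{16}$$

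### C. The guaranteed fraction

Each lower bound below is proved for $V_0$. By Lemma 1, it is attained to any fixed precision by the distributed rule (2)–(3), already with $O(\log H)$ agents.

**Theorem 1 (All resolutions).** *There is an absolute constant $c_0$ such that, for all $q,C\ge2$,*
$$\frac1{11}\min\Big\{1,\frac\Lambda{\log q}\Big\}\le\frac{\Lambda}{\Lambda+4\log(eq)}\le V(q,C)\le c_0\min\Big\{1,\frac\Lambda{\log q}\Big\}.$$
■

*Proof:* The first inequality follows from $4\log(eq)\le10\log q$. Lemma 2 with $p=1/q$ and a union bound over labels give $\mathbb P(1/F_\nu\ge m)\le qe^{-m\Lambda/4}$ for $m>1$. Hence
$$\mathbb E[1/F_\nu]\le1+\int_0^\infty\min\{1,qe^{-m\Lambda/4}\}\,dm=1+\frac{4\log(eq)}\Lambda.$$
Jensen's inequality and Lemma 1 give the second inequality.

For the upper bound, use the sunflower with $c=1$ if $C\le2q$, and with $c=q$ otherwise. Put $\Lambda'=-\log(1-\epsilon)\ge\epsilon$. Since $c\le\min\{n,q\}$, we have $(1-1/q)^C\ge\max\{\epsilon^2,\epsilon/4\}$. The ratio
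$$\frac{\log(1-\epsilon)}{\log(1-\max\{\epsilon^2,\epsilon/4\})}$$
is continuous on $(0,1)$, with limits $4$ and $1$ at the endpoints. Thus $\Lambda'=O(\Lambda)$, and it suffices to prove $V=O(\Lambda'/\log q)$.

Take $m=\lfloor\log q/(2\Lambda')\rfloor$. If $m=0$, the claim is trivial. Otherwise $1/m\le4\Lambda'/\log q$ and $(1-\epsilon)^m\ge q^{-1/2}$, so $\Pi\le e^{-\sqrt q}$. If $C\le2q$, then $\Lambda'\ge\epsilon\ge1/16$, and (14) proves the claim.

Now let $C>2q$, and put $\alpha=m\epsilon\le\frac12\log q$. The $b_y$ are nonincreasing, and $\prod_yb_y\le\epsilon^q$ by the arithmetic–geometric mean inequality. Hence
$$b_y^y\,\Pi\le\prod_{y'\le y}b_{y'}\prod_{y'>y}(mb_{y'})\le\epsilon^y\alpha^{q-y}.$$
So the $y$-th term of the sum in (16) is at most
$$\epsilon\,\big[(y/q)^q\alpha^{(q-y)/y}\big]\,\Pi^{1-1/y}.$$
For $y=1$ this is at most $\epsilon/q$. For $y\ge2$ the bracket is at most one:

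- If $\alpha^{1/y}\le e$, use $(y/q)^q\le e^{-(q-y)}$.
- Otherwise $y<\log\alpha$, so $y\alpha^{1/y}\le\alpha^2\le q$. Then use $(y/q)^q\le(y/q)^{q-y}$.

The sum is therefore at most $\epsilon(1/q+qe^{-\sqrt q/2})=O(\Lambda'/\log q)$, and Lemma 3 completes the proof. ■

For $q\le C$, Theorem 1 says that $V$ has order $(1-1/q)^C/\log q$. If the set of active hypotheses were announced, a uniform guess from it would achieve $1/C$. The exponential loss therefore comes from uncertainty about which hypotheses are active. We do not determine the best constant in Theorem 1, but for finer sensors we obtain exact limits.

From now on, write $\rho=C/q$ and $p_u=\nu(u\in T)$. Then $\sum_up_u=C$, and the law $\gamma$ of $U$ in any selection in $W$ satisfies $\gamma_u\le\xi_up_u$, where $\xi_u=\mathbb 1\{u\in W\}$.

**Theorem 2 (Plateaus).** *Fix an integer $j\ge2$. If $C^j/q^{j-1}\to\infty$ and $C^{j+1}/q^j\to0$, then $V(q,C)\to1/j$.* ■

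*Proof:* The hypotheses read $q\rho^j\to\infty$ and $q\rho^{j+1}\to0$. They imply $\rho\to0$ and $C\to\infty$. In (14), take $c=1$ and $m=j$. Since $1-\epsilon\sim\rho$, we get $V\le1/j+o(1)$.

Conversely, fix $\delta\in(0,1)$ and suppose a label class $W$ has load at most $(1-\delta)/j$. Then $j+1$ independent draws from an optimal $\gamma$ are distinct with probability at least $\delta^j$. Hence
$$\sum_{u_0,\ldots,u_j\text{ distinct}}\ \prod_{l=0}^j\xi_{u_l}p_{u_l}\ge\delta^j.$$
The left side has expectation at most $\rho^{j+1}$. By Markov's inequality and a union bound over labels,
$$\mathbb P\big(F_\nu\le(1-\delta)/j\big)\le q\rho^{j+1}\delta^{-j}\to0,$$
uniformly in $\nu$. Apply Lemma 1 and let $\delta\to0$. ■

**Theorem 3 (Transition to truth learning).** *For all $q,C\ge2$, with $\lambda=(C^2-1)/q$,*
$$\Big|V(q,C)-\frac{1+e^{-\lambda}}2\Big|\le\frac{4C^3}{q^2}.\tag{17}$$
*Moreover, $V(q,C)\to1$ if and only if $q/C^2\to\infty$.* ■

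*Proof:* Inequality (17) is trivial if $\rho>1/2$, so assume $\rho\le1/2$. Note that $\lambda\rho\le q\rho^3=C^3/q^2$.

*Upper bound.* Let $T_1,T_2$ share exactly one element, and put $n=C-1$. Join $u\in T_1$ to $v\in T_2$ whenever $u\ne v$. This graph has $n^2+2n=C^2-1$ edges. If some edge has equal labels at its ends, choose those ends, so that $M=1/2$. Otherwise choose the shared element twice.

A label class of density $1-t$ contains no edge with probability
$$t^{n+1}h(t),\qquad h(t)=2+t^{n-1}-2t^n\ge1.$$
We have $t^2h''(t)=(n-1)t^{n-1}(n-2-2nt)$. This is nonpositive for $t\ge1/2$, and at most $n^22^{1-n}\le n$ otherwise. Therefore
$$t^2\big(\log(t^{n+1}h)\big)''\le-(n+1)+t^2h''/h<0,$$
so the probability is log-concave in $t$, and the product in (11) is largest for uniform $w$.

At density $1/q$, the class consists of exactly the two ends of an edge with probability $(C^2-1)q^{-2}(1-1/q)^{2C-3}\ge\lambda(1-2\rho)/q$. Lemma 3 now gives
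$$V\le\tfrac12\big(1+e^{-\lambda(1-2\rho)}\big)\le\tfrac12(1+e^{-\lambda})+\lambda\rho.\tag{18}$$

*Lower bound.* Fix $\nu$ with pairwise intersecting support sets. Call their common intersection the core. Let $c\ge0$ be its size, and put $n=C-c$. Form a graph $\Gamma_0$ whose edges are all pairs inside the core and all transversal pairs outside it.

A noncore vertex is avoided by some support set, which must contain all its neighbors. Its degree is thus at most $n$. The noncore part of any one support set covers all noncore edges, so there are at most $n^2$ of them.

If $c=0$, there are at most $C^2-1$ edges. Otherwise, a support set $T$ would contain no edge, and each $v\in T$ would have degree $C$. A support set avoiding $v$ would then equal the neighborhood of $v$ and be disjoint from $T$, which is excluded.

Put $t_v=\min\{p_v,1/2\}$. Obtain a random graph $\Gamma$ from $\Gamma_0$ by joining each core element to each noncore $v$ independently with probability $2t_v$. If $c\ge1$, its expected number of edges is at most
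$$\binom c2+n^2+2cn=C^2-\frac{c(c+1)}2.$$
So $\mathbb E|\Gamma|\le C^2-1$ in all cases.

Let $\chi(\sigma)$ be the probability, over $\Gamma$, that some edge has equal labels. List the core first. Each vertex $v$ then has $d_v\le C$ earlier neighbors. Given $\Gamma$, a uniform labeling separates the ends of every edge with probability at least $\prod_v(1-d_v/q)\ge(1-\rho)^{|\Gamma|/C}$. By Jensen's inequality and $\log(1-\rho)\ge-\rho-\rho^2$,
$$\mathbb E\chi\le1-e^{-\lambda(1+\rho)}\le1-e^{-\lambda}+\lambda\rho.\tag{19}$$

We claim that every label class $W$ satisfies
$$1-\mathrm{ld}_\nu(W)\le\chi/2+R_1+R_2+R_3,\tag{20}$$
where
$$R_1=\sum_{\{u,v\}\in\Gamma_0}\ \sum_{u'\notin\{u,v\}}\xi_u\xi_v\xi_{u'}p_{u'},\qquad R_2=2\sum_{u\text{ core}}\ \sum_{\{v,v'\}\text{ noncore}}\xi_u\xi_v\xi_{v'}t_vt_{v'},$$
and $R_3$ indicates that $W$ is a transversal containing no transversal of size at most two.

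If $W$ is not a transversal, the left side of (20) is zero. Otherwise, let $\gamma$ be optimal, so that the left side is the sum of all entries of $\gamma$ except a largest one. There are three cases.

1. *$W$ contains an edge $\{u,v\}$ of $\Gamma_0$.* Then $\chi=1$, and $\max\gamma\ge(\gamma_u+\gamma_v)/2\ge(1-R_1)/2$.
2. *$W$ contains no such edge, but contains a core element $u$.* This element is unique. Each entry $\gamma_v$ other than the chosen largest one is at most $t_v$. If the largest is at $v\ne u$, then $\gamma_u\le\min\{\gamma_v,1/2\}\le t_v$. Thus the left side is at most $\sum_{v\in W\setminus\{u\}}t_v$. Bonferroni's inequality for the random edges at $u$ bounds this sum by $\chi/2+R_2$.
3. *Neither holds.* Then $R_3=1$.

This proves (20). Direct summation gives $\mathbb ER_1\le\rho^3$ and $\mathbb ER_2\le\rho^3$. For $R_3$ we use a classical branching argument for transversals (cf. [19]). For each nontransversal $S$, fix a support set $T(S)$ disjoint from it. If $R_3=1$, then $W$ contains distinct elements $u_1\in T(\emptyset)$, $u_2\in T(\{u_1\})$, and $u_3\in T(\{u_1,u_2\})$. There are at most $C^3$ such triples, so $\mathbb ER_3\le\rho^3$.

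Maximize (20) over the $q$ classes, bounding the remainders by their sum. With (19), this gives
$$1-\mathbb EF_\nu\le\tfrac12(1-e^{-\lambda})+\tfrac12\lambda\rho+3q\rho^3.$$
Lemma 1 completes the proof of (17).

Finally, (17) gives $V\to1$ when $q/C^2\to\infty$. If $q\le bC^2$ for a fixed integer $b\ge2$, then $V(q,C)\le V(bC^2,C)$, which is bounded away from one by (18). ■

In summary, guaranteeing that *every* agent learns requires resolution $H$. Guaranteeing that all but a small fraction $\delta$ learn requires resolution $(1+o(1))(C^2-1)/(2\delta)$ as $\delta\to0$, however large $H$ is.

## IV. Illustrative Examples

*Dependence on the truth.* In the example of [6, Table I], agents 5–8 cannot distinguish the hypotheses $0$ and $1$. Under the truth $(1,0.5,0.5,0.5,1,1,1,1)$ considered there, all agents learn. Under $(1,0,0,0,1,1,1,1)$, changing any of the last four entries to $0$ preserves both the signature and the number of clusters. No rule can then do better than a coin toss for these four agents, on average over the sixteen possibilities.

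*Fine sensors.* For $C=2$ and $q=1000$, Theorem 3 places the optimal fraction of mistaken agents between $0.146\%$ and $0.153\%$. For $C=10$ and $q=5000$, it lies between $0.96\%$ and $1\%$.

*Plateaus.* For large $C$, raising the resolution from $C^{1.51}$ to $C^{1.99}$ brings no asymptotic gain. By Theorem 2, half of the agents can be guaranteed in both cases. At resolution $C^{1.4}$, the fraction is one third.

*Binary sensors.* For $q=2$ and $c=1$, the right side of (15) is at most $1/m+mb_1b_2\le1/m+m4^{1-C}$. Taking $m=2^{C-1}$, and using $\Lambda\ge2^{-C}$ in Theorem 1, gives
$$2^{-C-3}\le V(2,C)\le2^{2-C}.$$

*The decision step matters.* Suppose the agents run (2) from uniform beliefs and read their own entry from the maximizer of the belief, breaking ties in a fixed common order. They eventually select the first element $\hat s$ of $\mathcal E(s^\star)$.

Apply the construction of Lemma 3 to the sunflower with $c=1$ and $m=C+1$, replacing $M$ in (10) by the indicator that no label is full. The $C$ distinct entries of $\hat s$ miss the image of some petal $j$. Under the truth $s^j$, every agent $k>C$ that has a full label is therefore wrong. By (13), for any sensors the accuracy is at most
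$$\big[(C+1)(1-1/q)^{C-1}\big]^q+o(1)\qquad\text{as }H,K\to\infty.$$
For binary sensors the limit is at most $(C+1)^24^{1-C}$. The same recursion followed by step (3) guarantees order $2^{-C}$, which is optimal.
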